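# Global Convergence of Growing-Memory Policy Search: Reduced-Order Estimators with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce growing-memory policy search (GMPS), a method for reduced-order estimation with a global guarantee. GMPS enlarges the state of a filter step by step, and each step solves only static regression problems. For arbitrary target and measurement processes on a horizon $N$, it comes within normalized mean-square error $\epsilon$ of the best linear filter of order $k$ using $O(k\log^2N\,\log(N\kappa/\epsilon)\log(1/\epsilon))$ states, where $\kappa$ is the condition number of the measurements. The bound involves neither the plant dimension nor the number of sensors, and the plant need not be linear or Gaussian. For stationary processes, a second version returns a stable time-invariant filter with polylogarithmic overhead. This gives a global approximation guarantee for frequency-weighted $\mathcal H_2$ model reduction. Some overhead is necessary: the finite-horizon problem is NP-hard at exact order, and under the planted clique hypothesis every efficient method loses a power of $\log\kappa$. Lastly, the number of simulated trajectories needed by finite-horizon GMPS grows only logarithmically with the plant dimension.

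## 1 Introduction

Policy search has global guarantees for state-feedback control [1], but dynamic estimators have a harder landscape. Umenberger et al. [2] obtained global convergence to the Kalman filter (KF) by regularization. Zhang, Mowlavi, Benosman, and Başar [3] then introduced the receding-horizon policy gradient (RHPG) algorithm. It learns the KF through a sequence of static problems, each of which regresses the state on the previous estimate and the latest measurement.

These results concern filters as large as the plant. The applications that motivate [3] are partial differential equations and nonlinear systems, where the optimal linear filter is very large or has no finite order. In this work, we ask whether a sequence of static problems can still reach a global optimum when the benchmark is the best filter with $k$ states.

Reduced-order estimation is a classical nonconvex problem. The optimal projection equations [4] and $\mathcal H_2$ interpolation methods [5] address necessary conditions, while Hankel-norm approximation [6] is optimal for a different criterion. Learning guarantees assume a realizable model with conditions on its poles [7] or symmetric dynamics [8], or use a measurement window as long as the memory of the KF [9]. The recent predictor of [10] has few learned parameters when a noiseless plant has few difficult modes, but its benchmark is not the best reduced-order filter. Quasi-optimal algorithms exist for related rank-structured matrices [11] in the unweighted Frobenius norm, which corresponds to white measurements.

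Correlated measurements are the main obstacle. They cannot be whitened for free, because the whitening filter is generally as large as the KF. The standard analysis of greedy low-rank optimization [12] loses a factor linear in the condition number $\kappa$. For a marginally stable plant such as that of [3], $\kappa$ grows at least linearly with the horizon, so such a bound has the same growth as storing every measurement.

We prove that a logarithmic dependence on $\kappa$ suffices. GMPS converges linearly to the performance of the best order-$k$ filter, for all $k$ at once (Theorem 3). Its infinite-horizon version returns a stable time-invariant filter with $k\cdot\mathrm{polylog}(k\kappa/\epsilon)$ states (Theorem 4). To our knowledge, these are the first efficient designs with polylogarithmic overhead for general correlated measurements. Theorem 1 shows that, under the planted clique hypothesis, the finite-horizon dependence on $\log\kappa$ is optimal up to its exponent.

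From RHPG we borrow the ideas of freezing earlier stages and using their output as a regressor. Adding recurrent units one at a time goes back to Fahlman [13]. The new ingredient is a causal splitting of an arbitrary low-order filter (Theorem 2).

Sec. 2 formulates the problems. Sec. 3 gives the hardness result, the algorithms, and the splitting theorem. Sec. 4 states the guarantees, Sec. 5 specializes them to linear plants, and Sec. 6 concludes. All proofs are in the appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf I$ for the identity. Inequalities between symmetric matrices refer to the semidefinite order. For random vectors, $\langle a,b\rangle=\mathbb E[a^\top b]$ and $\|a\|_{\mathbb E}^2=\mathbb E\|a\|^2$.

The horizon is $N=2^\ell$ with $\ell\ge1$. A *window* is a dyadic interval $I=[a,b]\subseteq\{0,\dots,N-1\}$. The windows of length $2^j$ form *level* $j$, and $x_I$ stacks the $x_t$ with $t\in I$. A matrix with blocks indexed by time is *causal* if it is block lower triangular.

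## 2 Preliminaries

The target $x_t\in\mathbb R^n$ and the measurement $y_t\in\mathbb R^m$ are arbitrary processes with finite second moments. A filter of order $k$ is

$$s_{t+1}=\mathsf A_ts_t+\mathsf B_ty_t,\qquad \hat x_t=\mathsf C_ts_t+\mathsf D_ty_t,\qquad s_t\in\mathbb R^k. \tag{1}$$

Taking the next plant state as the target gives the one-step prediction problem of [3].

### 2.1 Infinite-Horizon Reduced-Order Filtering

Let $(x_t,y_t)_{t\in\mathbb Z}$ be jointly wide-sense stationary. A stable time-invariant filter $F$ has steady-state cost $\mathcal J_\infty(F)=\mathbb E\|x_t-\hat x_t\|^2$. Let $\mathcal J^*_{\infty,k}$ be its infimum over such filters of order $k$, and let $\mathcal J_\infty^*=\inf_k\mathcal J^*_{\infty,k}$. For a linear Gaussian plant, $\mathcal J^*_\infty$ is the KF cost.

In this setting we assume that the spectral densities, taken with respect to $d\omega/2\pi$, satisfy

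$$\lambda\mathbf I\le\Phi_y(\omega)\le\kappa\lambda\mathbf I,\qquad \Phi_x(\omega)\le\kappa\,\mathcal J_\infty(0)\,\mathbf I \tag{2}$$

for some $\lambda>0$ and $\kappa\geq1$. Here $\mathcal J_\infty(0)=\mathbb E\|x_t\|^2$ is the cost of the zero filter.

### 2.2 Finite-Horizon Reduced-Order Filtering

Here no stationarity is needed. Let $x$ and $y$ stack the signals over $t=0,\dots,N-1$, and set $s_0=0$. Then (1) defines a causal matrix $F$ with $\hat x=Fy$, and its cost is

$$\mathcal J(F)=\tfrac1N\|x-Fy\|_{\mathbb E}^2 .$$

Let $\mathcal J_k^*$ be the infimum over all time-varying filters of order $k$, with no bound on their parameters. We assume only that $Y=\mathbb E[yy^\top]$ is positive definite with condition number at most $\kappa$.

The *Hankel rank* of $F$ is the largest rank, over $a$, of the submatrix with row times $\ge a$ and column times $<a$. This submatrix factors through $s_a$, so a filter of order $k$ has Hankel rank at most $k$.

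## 3 Growing-Memory Policy Search

### 3.1 Reduced-Order Filtering and Dynamic Programming

RHPG works because the KF estimate retains everything useful about the past. At reduced order, minimizing the next error can discard what matters later.

For example, let $y_0=(\xi_0,\dots,\xi_h)$ be standard Gaussian, and let later measurements be independent noise. Put $x_0=0$, $x_1=(0,\xi_1,\dots,\xi_h)$, and $x_t=(\xi_0,0,\dots,0)$ for $t\ge2$. A myopic forward pass with $h$ states stores $\xi_1,\dots,\xi_h$ and has total error $N-2$. Storing $\xi_0$ alone gives total error $h$.

The next theorem limits every efficient method. The *planted clique hypothesis* (see [14]) states that, for each $\beta<1/2$, no randomized polynomial-time test distinguishes with vanishing error the random graph $G(m,1/2)$ from the same graph with a random planted clique of size $\lceil m^\beta\rceil$.

**Theorem 1.** *Let $n=1$, and let $(x,y)$ be zero-mean Gaussian with a given rational covariance. Call $F$ $\epsilon$-competitive if $\mathcal J(F)\le\mathcal J_1^*+\epsilon\mathcal J(0)$.*

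*(a) Finding an $\epsilon$-competitive filter of order one is NP-hard, even when $\kappa$ and $1/\epsilon$ are polynomial in $N$.*

*(b) Assume the planted clique hypothesis and fix $0\le\alpha<1/4$. No algorithm with running time polynomial in the input size and $1/\epsilon$ always returns an $\epsilon$-competitive filter of order at most $(\log 2\kappa)^\alpha\,\mathrm{polylog}(N/\epsilon)$.*

The proof is in §A.

### 3.2 Algorithm Design

GMPS grows the state instead of the horizon. Given a filter, put $\phi_t=(s_t,y_t)$, fit $[\mathsf C_t\ \mathsf D_t]$ by least squares, and let $r_t=x_t-\hat x_t$. For a window $I=[a,b]$ and $\tau\in I$, define

$$g(I,\tau)=\max\Big\{\sum_{t=\tau}^b\|\mathbb E[r_t\sigma]\|^2:\ \sigma=\sum_{t=a}^{\tau}\pi_t^\top\phi_t,\ \ \mathbb E\sigma^2\le1\Big\}. \tag{3}$$

Problem (3) asks for the scalar summary of $[a,\tau]$ that best explains the residual on $[\tau,b]$. It is a static rank-one regression, solved by a leading eigenvector.

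**Algorithm 1 (finite-horizon GMPS).** Start with an empty state. For $h=0,1,\dots$:

1. Fit the readout by least squares, and call the resulting order-$h$ filter $F_h$.
2. For every window with $|I|\ge2$, compute $g(I)=\max_\tau g(I,\tau)$ and a maximizer $(\tau,\pi)$. Set $\pi_t=0$ for $t>\tau$.
3. Choose the level with the largest sum of $g(I)$.
4. Append one state $\xi_t$, defined on each window $[a,b]$ of that level by $\xi_a=0$ and $\xi_{t+1}=\xi_t+\pi_t^\top\phi_t$ for $a\le t<b$.

Each iteration solves $N\ell$ static problems. The algorithm needs no initial filter and no knowledge of $k$, $\kappa$, or $\epsilon$.

The time-invariant version replaces windows by frequency bands. Fix a power of two $L\ge2$. For $T\in\{2,4,\dots,N\}$, define the poles

$$\lambda_j=2^{-L/(4T)}e^{2\pi \mathrm i j/(4T)},\qquad -2T<j\le2T.$$

A *band* is a nonempty set $S=\{j:j_1\le|j|\le j_2\}$. Its admissible signals are

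$$\sigma_t=\sum_{j\in S}\sum_{u\ge0}\lambda_j^u\,b_j^\top\phi_{t-u},\qquad b_{-j}=\overline{b_j}\quad(\text{indices modulo }4T). \tag{4}$$

The recursions $\xi_{j,t+1}=\lambda_j(\xi_{j,t}+b_j^\top\phi_t)$ realize (4) with $|S|$ real states.

**Algorithm 2 (time-invariant GMPS).** Start with an empty state and repeat:

1. Fit the steady-state readout by least squares.
2. For every $T$ and band $S$, maximize $\|\mathbb E[r_0\sigma_0]\|^2$ over (4) subject to $\mathbb E\sigma_0^2\le1$. Call the value $g(T,S)$.
3. Append the states of a maximizer for which $g(T,S)/|S|$ is largest.

Each iteration solves $O(N^2)$ static problems. Every iterate is stable, since its state matrix is block triangular with eigenvalues among the $\lambda_j$. For both algorithms we measure computation in exact linear-algebra operations on second moments.

### 3.3 Causal Splitting of a Reduced-Order Filter

For a causal $F$ and a window $I=[a,b]$, let $H_I$ be the submatrix of $F$ with row times in $I$ and column times before $a$. Its range $\mathcal O_I$ consists of the responses on $I$ to earlier measurements. If $a=0$, then $\mathcal O_I=\{0\}$.

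**Theorem 2.** *Let $F$ have Hankel rank at most $k$, and let $\eta\in(0,1)$. There are causal matrices $X_I\in\mathbb R^{n|I|\times n|I|}$, one for each window, such that:*

*(a) $\sum_IX_I=\mathbf I$, after each $X_I$ is extended by zeros;*

*(b) $\|X_I\|\le4$;*

*(c) $\|X_If\|\le4\eta\|f\|$ for every $f\in\mathcal O_I$;*

*(d) $\operatorname{rank}X_I\le R:=12k\log_2(2/\eta)$ whenever $|I|\ge2$.*

The proof is in §B. We apply the theorem to the correction $d=Fy-\hat x$ that turns the current estimate into that of a competitor. By (c), each piece $X_Id_I$ depends almost only on data inside $I$. By (d), it needs at most $R$ scalar summaries.

The matrices $X_I$ act on the output side, so (b) controls the pieces however the measurements are correlated. The condition number affects only the choice of $\eta$, which enters $R$ logarithmically.

## 4 Optimization Landscape, Convergence, and Sample Complexity

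Our main result says that any filter that is appreciably worse than the order-$k$ optimum can be improved by one added state, in proportion to the gap.

**Theorem 3.** *Let $k\ge1$, $\epsilon\in(0,1)$, and*

$$K=192\,k\,(\log_2N)^2\log_2\big(96N\sqrt\kappa/\epsilon\big).$$

*Let $\hat F$ be any filter with a least-squares readout. Let $\hat F^+$ result from steps 2–4 of Algorithm 1 and a refit of the readout. Then*

$$\mathcal J(\hat F)-\mathcal J_k^*-\epsilon\mathcal J(0)\ \le\ K\big[\mathcal J(\hat F)-\mathcal J(\hat F^+)\big]. \tag{5}$$

*Consequently, the order-$h$ iterate of Algorithm 1 satisfies*

$$\mathcal J(F_h)\le\mathcal J_k^*+\big(e^{-h/K}+\epsilon\big)\mathcal J(0). \tag{6}$$

The proof is in §C. Inequality (5) plays the role that gradient dominance plays in [1]. The dependence on $\log\kappa$ is linear, and by Theorem 1(b) its exponent cannot be lowered below $1/4$ under the planted clique hypothesis.

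We next treat the infinite-horizon problem. No stability margin is imposed on the competing filters.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Assume (2), and let $k\ge1$ and $\epsilon,\gamma\in(0,1)$. Let $L$ and $N$ be the smallest powers of two with*

$$L\ge c\log_2(2k\kappa/\epsilon),\qquad N\ge800\,k\kappa L/\epsilon^2 .$$

*Then Algorithm 2 produces a stable time-invariant filter $\hat F$ of order $O\big(kL^5(\ln(2/\epsilon)+1/\gamma)\big)$ with*

$$\mathcal J_\infty(\hat F)\le\mathcal J^*_{\infty,k}+\gamma\big(\mathcal J^*_{\infty,k}-\mathcal J^*_\infty\big)+\epsilon\mathcal J_\infty(0). \tag{7}$$

The proof is in §D. As a special case, let $\mathsf G$ and $\mathsf W$ be stable transfer matrices, with $\mathsf W$ invertible on the unit circle. Let $y$ be white noise filtered by $\mathsf W$, and let $x=\mathsf Gy$. Then $\mathcal J_\infty(F)=\|(\mathsf G-F)\mathsf W\|_{\mathcal H_2}^2$ and $\mathcal J_\infty^*=0$. Up to the $\epsilon$ term, (7) is therefore a $(1+\gamma)$-approximation for multivariable frequency-weighted model reduction.

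Algorithm 1 needs no model, since it can be run on the empirical distribution of simulated trajectories.

**Proposition 5.** *Suppose every linear functional $\zeta$ of $(x,y)$ has sub-Gaussian norm at most $\chi\|\zeta\|_{\mathbb E}$. Let $\gamma,\delta\in(0,1)$, and run Algorithm 1 on*

$$M\ge C_\chi\,\gamma^{-2}\big(mN+\ln(nN/\delta)\big)$$

*independent trajectories, where $C_\chi$ depends only on $\chi$. With probability at least $1-\delta$, for all $h$, $k$, and $\epsilon$,*

$$\mathcal J(F_h)\le(1+\gamma)\big[\mathcal J_k^*+(e^{-h/K}+\epsilon)\mathcal J(0)\big],$$

*where $K$ is as in Theorem 3 with $2\kappa$ in place of $\kappa$.*

The proof is in §E. Gaussian data with any mean satisfy the assumption with an absolute $\chi$. Our simulator reveals $(x,y)$ during training, whereas that of [3] generates these trajectories but reveals only a scalar cost.

## 5 Application: Linear Plants and the Convection-Diffusion Model

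Consider the plant of [3], namely $x_{t+1}=Ax_t+w_t$ and $y_t=Cx_t+v_t$, with independent white sensor noise of covariance $V>0$. The noise bounds $Y$ from below, and the trace of the noiseless part bounds that part from above. Hence we may take

$$\kappa=\frac{\|V\|+N\max_{t<N}\mathbb E\|Cx_t\|^2}{\lambda_{\min}(V)} .$$

If $A$ has spectral radius at most one, then $\log\kappa=O(\log N)$. Theorem 3 then reaches the order-$k$ optimum within $\epsilon\mathcal J(0)$ using $O(k\log^4(N/\epsilon))$ states. For exponentially growing plants the theorem still holds, but $\log\kappa$ grows linearly in $N$ and the bound is uninformative.

In the convection-diffusion model of [3], the total concentration is conserved, so $\kappa$ is unbounded in $N$. Our bound depends on the spatial discretization only through the mean-square sensor readings. It is therefore uniform over any family of meshes on which these readings stay bounded. This is an asymptotic statement: our constants are too large to certify a reduction at the size $n=200$ used in [3], and we report no numerical experiments.

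## 6 Conclusion

We have shown that a sequence of static regressions attains the globally optimal reduced-order performance, at the price of a polylogarithmic factor in the order. This holds for general processes on a finite horizon, and with time-invariant filters in the stationary case. Open questions include the exact exponent of $\log\kappa$, hardness for time-invariant plants, and the sample complexity of Algorithm 2.

## A Proof of Theorem 1

Both parts use one construction. Let $\Omega_0=\mathbf I$. For $1\le t\le m$, let $\Omega_t=\operatorname{diag}(\omega_{t1},\dots,\omega_{tm})$, with $\omega_{tt}=1$ and all $\omega_{ti}\in[\omega_-,\omega_+]$. Choose a rational $\varrho\in(0,1)$ with $\varrho^2\omega_+<\omega_-$.

There are zero-mean Gaussian vectors $e_0,\dots,e_m$ and $e_{m+1}=0$ with independent increments $e_t-e_{t+1}$ and $\operatorname{Cov}(e_t)=\varrho^{2t}\Omega_t$ for $t\le m$. Set

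$$y_0=e_0,\quad x_0=0,\qquad y_t=e_0-e_t,\quad x_t=\varrho^{-t}(e_t)_t\quad(1\le t\le m).$$

Pad the horizon to the next power of two with zero targets and independent standard Gaussian measurements. Then $N\mathcal J(0)=m$. The vectors $y_1,\dots,y_m,y_0$ are the partial sums of the increments, and partial summation has singular values in $[1/2,m+1]$. Hence

$$\kappa\le\frac{4(m+1)^2\omega_+}{\varrho^{2m}(\omega_--\varrho^2\omega_+)}. \tag{A.1}$$

Consider a filter of order $h$, and let $U$ be the row space of $\mathsf B_0$. For $1\le t\le m$, its output is $b^\top e_t$, for some $b\in U$, plus a linear function of $y_1,\dots,y_t$. The latter is independent of $e_t$. The error at time $t$ is thus at least $1-\gamma_t(U)$, where

$$\gamma_t(U)=\max\{b_t^2:\ b\in U,\ b^\top\Omega_tb\le1\}\le1 .$$

A filter that holds $\mathsf B_0y_0$ attains all these bounds, since $b^\top e_t=b^\top y_0-b^\top y_t$. Therefore

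$$N\big(\mathcal J(0)-\mathcal J_h^*\big)=\Gamma_h:=\max_{\dim U\le h}\sum_{t=1}^m\gamma_t(U).$$

**Part (a).** Let $G$ be the adjacency matrix of a graph on $m\ge2$ vertices with clique number $q$. Take $\delta=1/(8m^2)$, $\omega_{ti}=1-\delta G_{ti}$, and $\varrho=1-1/m$. Then (A.1) gives $\kappa=O(m^3)$.

For $U=\operatorname{span}(b)$, put $p_i=b_i^2/\|b\|^2$. Then

$$\sum_t\gamma_t(U)=\sum_t\frac{p_t}{1-\delta(Gp)_t}\in\big[1+\delta p^\top Gp,\ 1+\delta p^\top Gp+2\delta^2\big].$$

The Motzkin–Straus theorem [15] states that the maximum of $p^\top Gp$ over probability vectors is $1-1/q$. For $\epsilon=\delta^2/m$, an $\epsilon$-competitive filter $F$ of order one thus satisfies

$$\frac{N(\mathcal J(0)-\mathcal J(F))-1}{\delta}\in\Big[1-\frac1q-\delta,\ 1-\frac1q+2\delta\Big].$$

These intervals are disjoint for $q=1,\dots,m$, so $\mathcal J(F)$ determines the clique number.

**Part (b).** For $i\ne t$, take $\omega_{ti}=1/m$ if $\{t,i\}$ is an edge and $\omega_{ti}=m^5$ otherwise. With $\varrho=m^{-4}$, (A.1) gives $\log\kappa=O(m\log m)$. The indicator vector of a clique of size $q$ shows that $\Gamma_1\ge q/2$.

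Let $1\le h\le m^{1/4}$ and $s=\lceil60h^2\log_2m\rceil$. We claim that $\Gamma_h\le s$ with probability tending to one in $G(m,1/2)$. The counting argument follows those used for the minrank of random graphs [16].

Suppose $\Gamma_h>s$. Then there are an $h$-dimensional $U$ and a set $S$ of $s$ indices with $\gamma_t(U)\ge1/m$. Let $u_i\in\mathbb R^h$ be the rows of a matrix whose columns form an orthonormal basis of $U$, so that $\|u_i\|\le1$. For each $t\in S$, some $b\in U$ has $b_t=1$ and $b^\top\Omega_tb\le m$. Writing $b_i=a_t^\top u_i$ gives

$$\|a_t\|\le m,\qquad a_t^\top u_t=1,\qquad|a_t^\top u_i|\le m^{-2}\ \text{ for each non-edge }\{t,i\}.$$

The matrix $(a_t^\top u_i)_{t,i\in S}$ has rank at most $h$. Each principal submatrix of size $h+1$ is therefore not strictly diagonally dominant, and has an off-diagonal entry of modulus at least $1/h$. By Turán's theorem, at least $\frac s2(\frac sh-1)\ge s^2/(4h)$ unordered pairs carry such an entry.

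Round all coordinates of $a_t$ and $u_t$, $t\in S$, toward zero to multiples of $m^{-4}$. For large $m$, each inner product changes by at most $m^{-2}$. At least $s^2/(4h)$ pairs then have a rounded inner product of modulus above $2m^{-2}$, and every such pair must be an edge.

There are at most $m^{13hs}$ choices of $S$ and the rounded vectors. For each choice with that many pairs, the probability that all of them are edges is at most $2^{-s^2/(4h)}\le m^{-15hs}$. A union bound proves the claim.

Now run the supposed algorithm with $\epsilon=1/m$, and fix $\beta\in(2\alpha,1/2)$. Its output $F$ has order at most $m^{\alpha+o(1)}$. In $G(m,1/2)$, with probability tending to one, $N(\mathcal J(0)-\mathcal J(F))\le m^{2\alpha+o(1)}$. With a planted clique of size $\lceil m^\beta\rceil$, this quantity is at least $m^\beta/2-1$. Evaluating $\mathcal J(F)$ distinguishes the two cases. ∎

## B Proof of Theorem 2

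We first prove a low-rank approximation bound that preserves causality. Its stopping rule is a continuous form of Cuculescu's construction [17], and is close to the online PCA rule of [18].

**Lemma B.1.** *Every lower triangular $M\in\mathbb R^{D\times D}$ is a sum $M'+M''$ of lower triangular matrices with $\|M'\|\le1$ and $\operatorname{rank}M''\le\log_2\det(\mathbf I+M^\top M)$.*

*Proof.* Let $m_i^\top$ be the rows of $M$. Put $m(\theta)=m_i$ for $\theta\in(i-1,i]$, and let $Q(\theta)=\int_0^\theta m(u)m(u)^\top du$.

Start with $\theta_0=0$ and $q_0=\mathbf I$. Given the orthogonal projection $q_{j-1}$, let $\theta_j$ be the first $\theta\in[\theta_{j-1},D]$ with $\|q_{j-1}Q(\theta)q_{j-1}\|=1$. Choose a unit eigenvector $g_j$ of this matrix for the eigenvalue one, and put $q_j=q_{j-1}-g_jg_j^\top$. Then

$$q_{j-1}Q(\theta_j)q_{j-1}=g_jg_j^\top+q_jQ(\theta_j)q_j. \tag{B.1}$$

Stop when no such $\theta$ exists, say after $\rho\le D$ steps, and put $\theta_{\rho+1}=D$. By continuity, $q_\rho Q(D)q_\rho\le q_\rho$.

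Let $q(\theta)=q_j$ on $[\theta_j,\theta_{j+1})$. Define the rows of $M'$ by $m_i'=\int_{i-1}^iq(\theta)m_i\,d\theta$, and put $M''=M-M'$. The rows of $M''$ lie in the span of the $g_j$, so its rank is at most $\rho$. Since $g_j=q_{j-1}Q(\theta_j)g_j$, induction shows that $g_j$ is supported on the first $\lceil\theta_j\rceil$ coordinates. Hence $M'$ and $M''$ are lower triangular.

Jensen's inequality, summation by parts, and (B.1) give

$$M'^\top M'\le\sum_{j=0}^\rho q_j\big[Q(\theta_{j+1})-Q(\theta_j)\big]q_j=\sum_{j=1}^\rho g_jg_j^\top+q_\rho Q(D)q_\rho\le\mathbf I .$$

To bound $\rho$, follow the nonnegative quantity $\ln\det(\mathbf I+qQq)$, which starts at zero. By (B.1), it drops by $\ln2$ at each step. Between steps, its derivative is almost everywhere

$$\max_{z\in\operatorname{range}q}\big[2m^\top z-z^\top(\mathbf I+Q)z\big]\le m^\top(\mathbf I+Q)^{-1}m=\frac{d}{d\theta}\ln\det(\mathbf I+Q).$$

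Thus $\rho\ln2\le\ln\det(\mathbf I+Q(D))$, and $Q(D)=M^\top M$. ∎

**Lemma B.2.** *Let $\mathcal O\subseteq\mathbb R^D$ be a subspace of dimension at most $k$, and let $\eta\in(0,1)$. There are lower triangular $Z$ and $P$ such that, for all $f\in\mathcal O$:*

*(i) $Z$ is invertible, $\|Z\|\le1$, $\|Zf\|\le\eta\|f\|$, $\operatorname{rank}(\mathbf I-Z^\top Z)\le k$, and $\|\mathbf I-Z\|_F^2\le k\ln(1+\eta^{-2})$;*

*(ii) $\|P\|\le2$, $\|Pf\|\le2\eta\|f\|$, and $\operatorname{rank}(\mathbf I-P)\le4k\log_2(2/\eta)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal O$. Take the Cholesky factorization $MM^\top=\mathbf I+\eta^{-2}\Pi$, and put $Z=M^{-1}$. Then $Z^\top Z=\mathbf I-\Pi/(1+\eta^2)$, which gives the first four claims in (i).

Let $\Lambda=2\ln\det M\le k\ln(1+\eta^{-2})$. Since $\|Z\|_F^2\le D$ and $Z_{ii}>0$,

$$\|\mathbf I-Z\|_F^2\le2\sum_i(1-Z_{ii})\le-2\sum_i\ln Z_{ii}=\Lambda .$$

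For (ii), note that

$$\mathbf I+(M-\mathbf I)^\top(M-\mathbf I)=M^\top\big[Z^\top Z+(\mathbf I-Z)^\top(\mathbf I-Z)\big]M .$$

As $Z^\top Z\le\mathbf I$, the log-determinant of this matrix is at most $\Lambda+\|\mathbf I-Z\|_F^2\le2\Lambda$. Lemma B.1 gives $M-\mathbf I=M'+M''$ with $\|M'\|\le1$ and $\operatorname{rank}M''\le2\Lambda/\ln2\le4k\log_2(2/\eta)$. The matrix

$$P=(\mathbf I+M')Z=\mathbf I-M''Z$$

has the required properties. ∎

We now prove the theorem. Let $P_I$ be given by Lemma B.2 for $\mathcal O_I$, except that $P_I=\mathbf I$ on the full horizon, where $\mathcal O_I=\{0\}$. For a singleton, put $X_I=P_I$. For a window with halves $I'$ and $I''$, put

$$X_I=P_I-\operatorname{diag}(P_{I'},P_{I''}).$$

The sum telescopes, which proves (a). Lemma B.2(ii) gives (b) and (d). The rows of $H_I$ belonging to either half form a column submatrix of $H_{I'}$ or $H_{I''}$. Hence every $f\in\mathcal O_I$ restricts to vectors in $\mathcal O_{I'}$ and $\mathcal O_{I''}$, and (c) follows. ∎

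## C Proof of Theorem 3

The following lemma serves both algorithms. Its parameter $\theta$ is needed only in §D.

**Lemma C.1.** *Let $\phi_t$ be square-integrable random vectors that contain $y_t$. Let $\hat x_t$ be the least-squares estimate of $x_t$ from $\phi_t$, and let $r=x-\hat x$. Suppose $g_I,\theta\geq0$ satisfy*

$$\Big(\sum_{t=\tau}^b\|\mathbb E[r_t\sigma]\|^2\Big)^{1/2}\le\sqrt{g_I}\,\|\sigma\|_{\mathbb E}+\theta\nu\|x\|_{\mathbb E},\qquad \nu:=\sum_{t=a}^\tau\|\pi_t^\top\phi_t\|_{\mathbb E}, \tag{C.1}$$

*for all windows $I=[a,b]$ with $|I|\ge2$, all $\tau\in I$, and all $\sigma=\sum_{t=a}^\tau\pi_t^\top\phi_t$. Then, for every causal $F$ of Hankel rank at most $k$, and with $\eta$ and $R$ as in Theorem 2,*

$$\|r\|_{\mathbb E}^2-\|x-Fy\|_{\mathbb E}^2\le16R\ell\sum_{|I|\ge2}g_I+24N\sqrt\kappa\,\big(2\eta+R\sqrt N\theta\big)\|x\|_{\mathbb E}^2 .$$

*Proof.* Rescale so that $\|x\|_{\mathbb E}=1$; the case $x=0$ is trivial. Then $\|r\|_{\mathbb E}\le1$ and $\|\hat x\|_{\mathbb E}\le1$. We may assume $\|x-Fy\|_{\mathbb E}\le1$, since otherwise the left side is negative. Therefore

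$$\sqrt{\|Y\|}\,\|F\|_F\le\sqrt\kappa\,\|Fy\|_{\mathbb E}\le2\sqrt\kappa. \tag{C.2}$$

Put $d=Fy-\hat x$, and take $X_I$ from Theorem 2. Let $F_{II}$ be the diagonal block of $F$ on $I$, and define

$$e_I=X_I(F_{II}y_I-\hat x_I).$$

Then $X_Id_I-e_I=X_IH_Iy_{[0,a-1]}$. By Theorem 2(c) and (C.2),

$$\|X_Id_I-e_I\|_{\mathbb E}\le\beta:=8\eta\sqrt\kappa. \tag{C.3}$$

For a singleton, $e_I$ is a linear function of $\phi_a$ and so is orthogonal to $r_a$. Hence $\langle r_I,X_Id_I\rangle\le\beta$.

For $|I|\ge2$, we split $X_I$ into causal rank-one terms, as in [19]. Let $\mathcal R_\tau$ be the span of the columns of $X_I$ with times at least $\tau$. Choose an orthonormal basis of $\mathcal R_\tau\cap\mathcal R_{\tau+1}^\perp$ for each $\tau\in I$. Together these bases form an orthonormal basis $\{u_i\}$ of the range of $X_I$, with at most $R$ elements.

If $u_i$ was chosen at time $\tau_i$, then $u_i$ vanishes before $\tau_i$ by causality. Also, $z_i=X_I^\top u_i$ vanishes after $\tau_i$ by orthogonality. Hence $e_I=\sum_iu_i\sigma_i$, where

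$$\sigma_i=(F_{II}^\top z_i)^\top y_I-z_i^\top\hat x_I$$

is linear in $\phi_a,\dots,\phi_{\tau_i}$. Since $\|z_i\|\le4$, Cauchy–Schwarz and (C.2) bound its weight by

$$\nu\le4\sqrt{N\|Y\|}\,\|F\|_F+4\le12\sqrt{N\kappa}.$$

Put $\zeta=12R\sqrt{N\kappa}\,\theta$. Applying (C.1) to each $\sigma_i$ and using $\sum_i\|\sigma_i\|_{\mathbb E}^2=\|e_I\|_{\mathbb E}^2$ gives $\langle r_I,e_I\rangle\le\sqrt{Rg_I}\,\|e_I\|_{\mathbb E}+\zeta$. We also have $\langle r_I,e_I\rangle\le\|e_I\|_{\mathbb E}$ and $\|e_I\|_{\mathbb E}\le4\|d_I\|_{\mathbb E}+\beta$. With (C.3), these bounds yield

$$\langle r_I,X_Id_I\rangle\le\min\{\sqrt{Rg_I},1\}\|e_I\|_{\mathbb E}+\zeta+\beta\le4\sqrt{Rg_I}\,\|d_I\|_{\mathbb E}+2\beta+\zeta .$$

There are $N$ singletons and $N-1$ other windows, and $\sum_{|I|\ge2}\|d_I\|_{\mathbb E}^2=\ell\|d\|_{\mathbb E}^2$. Summing by Theorem 2(a),

$$\langle r,d\rangle\le4\Big(R\ell\sum_{|I|\ge2}g_I\Big)^{1/2}\|d\|_{\mathbb E}+3N\beta+N\zeta .$$

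Finally, $\|r\|_{\mathbb E}^2-\|x-Fy\|_{\mathbb E}^2=2\langle r,d\rangle-\|d\|_{\mathbb E}^2$. Maximizing the resulting bound over $\|d\|_{\mathbb E}$ proves the lemma. ∎

For Algorithm 1, (C.1) holds with $g_I=g(I)$ and $\theta=0$. Let $G$ be the sum of $g(I)$ over the chosen level, so that $\sum_{|I|\ge2}g(I)\le\ell G$.

On each chosen window, the maximizing signal equals $\sigma=\xi_t+\pi_t^\top\phi_t$ for all $\tau\le t\le b$. The new readout can therefore add $\mathbb E[r_t\sigma]\sigma$ to $\hat x_t$, which lowers the error at time $t$ by at least $\|\mathbb E[r_t\sigma]\|^2$. Hence $N[\mathcal J(\hat F)-\mathcal J(\hat F^+)]\ge G$.

Take $\eta=\epsilon/(48N\sqrt\kappa)$, so that $16R\ell^2=K$. Lemma C.1 and the infimum over $F$ give (5). By (5), the numbers $\Delta_h=\mathcal J(F_h)-\mathcal J_k^*-\epsilon\mathcal J(0)$ satisfy $\Delta_{h+1}\le(1-1/K)\Delta_h$. Since $\Delta_0\le\mathcal J(0)$, (6) follows. ∎

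## D Proof of Theorem 4

The parameter choices give $k,\kappa,1/\epsilon\le2^{L/c}$ and $N\le1600L\,2^{2L/c}$. Thus $\ell=O(L)$. Since $L\ge c$, a sufficiently large absolute $c$ ensures

$$4\sqrt\kappa\,2^{-L}\le\frac{\epsilon}{20},\qquad24N\sqrt\kappa\,\big(2+480kLN^{5/2}\big)2^{-L}\le\frac\epsilon4. \tag{D.1}$$

Let $x$ and $y$ stack the stationary signals over $[0,N-1]$. Then $\mathcal J(0)=\mathcal J_\infty(0)$. By (2), $Y$ has condition number at most $\kappa$, and $\mathbb E[xx^\top]\le\kappa\mathcal J(0)\mathbf I$.

We first pass from a steady-state competitor to a finite-horizon one.

**Lemma D.1.** *Let $F_\infty$ be a stable time-invariant filter of order $k$ with $\mathcal J_\infty(F_\infty)\le\mathcal J(0)$. There is a causal $F'$ of Hankel rank at most $2k$ with $\mathcal J(F')\le\mathcal J_\infty(F_\infty)+\frac\epsilon4\mathcal J(0)$.*

*Proof.* On $[0,N-1]$, the steady-state output is $Fy+f$. Here $F$ is the filter started from zero, and the response $f$ to $s_0$ lies in a fixed subspace $\mathcal O$ of dimension at most $k$.

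We have $\|Fy+f\|_{\mathbb E}\le2\|x\|_{\mathbb E}$. Parseval's identity and (2) give $\lambda\|F\|_F^2\le\|Fy+f\|_{\mathbb E}^2$. Hence $\|Fy\|_{\mathbb E}\le2\sqrt\kappa\|x\|_{\mathbb E}$ and $\|f\|_{\mathbb E}\le4\sqrt\kappa\|x\|_{\mathbb E}$.

Take $Z$ from Lemma B.2 with $\eta=2^{-L}$, so that $\|\mathbf I-Z\|_F^2\le2kL$, and put $F'=ZF$. From

$$x-F'y=Z(x-Fy-f)+(\mathbf I-Z)x+Zf$$

we obtain

$$\sqrt{\mathcal J(F')}\le\sqrt{\mathcal J_\infty(F_\infty)}+\Big(\sqrt{2kL\kappa/N}+4\sqrt\kappa\,2^{-L}\Big)\sqrt{\mathcal J(0)} .$$

The factor in parentheses is at most $\epsilon/10$, and squaring gives the cost bound.

Partition the matrices at any time. The block $Z_{22}^\top Z_{21}=(Z^\top Z)_{21}$ has rank at most $k$, and $Z_{22}$ is invertible. So $Z_{21}$ has rank at most $k$, and $F'_{21}=Z_{21}F_{11}+Z_{22}F_{21}$ has rank at most $2k$. ∎

Next we show that frequency bands detect the improvements that windows detect.

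**Lemma D.2.** *At any iterate of Algorithm 2, let $\mu=\max_{T,S}g(T,S)/|S|$. Then (C.1) holds with $g_I=80\mu|I|L\ell$ and $\theta=10N^22^{-L}$.*

*Proof.* Let $T=|I|$, and shift $\tau$ to zero by stationarity. Write $z$ for the unit delay. The signal in (C.1) is the value at time zero of a stationary process $\sigma_t=\pi(z)^\top\phi_t$, where $\deg\pi<T$. Put $c_t=\mathbb E[r_t\sigma_0]=\mathbb E[r_0\sigma_{-t}]$. It suffices to bound $\sum_{0\le t<T}\|c_t\|^2$.

*Tapers.* We use the polynomial $\psi(z)=\sum_{0\le t<\min(L,T)}z^t$. For each $p\in\{1,2,4,\dots\}$ with $pL\le T/2$, we also use

$$\psi(z)=\big(1+z+\dots+z^{2pL-1}\big)\Big(\frac{1+z+\dots+z^{p-1}}p\Big)^L .$$

There are at most $\ell$ tapers. Each has degree below $3T/2$, and its coefficients $\psi_t$ lie in $[0,1]$ and sum to at most $T$. The taper indexed by $p$ has $\sum_t\psi_t^2\le2pL$ and $\psi_t=1$ on $[pL,2pL)$. Thus every $0\le t<T$ has $\psi_t=1$ for some taper.

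*Approximation within a band.* Fix a taper and a frequency $\omega$. Define

$$\sigma^\omega=\sum_t\psi_te^{\mathrm i\omega t}\sigma_{-t}=G(z)^\top\phi_0,\qquad G(z)=\psi(e^{\mathrm i\omega}z)\pi(z).$$

Since $\deg G<4T$, comparing coefficients gives the frequency-sampling identity [20]

$$\frac{G(z)}{1-2^{-L}z^{4T}}=\frac1{4T}\sum_j\frac{G(1/\lambda_j)}{1-\lambda_jz}. \tag{D.2}$$

For the first taper, let $S$ contain all $\bar s=4T$ indices. For the taper indexed by $p$, put $\zeta_j=e^{\mathrm i\omega}/\lambda_j$. Let $S$ consist of the indices with $|\arg\zeta_j|<4\pi/p$, together with their negatives modulo $4T$. This is a band of size at most $\bar s=40T/p$. In both cases,

$$\bar s\sum_t\psi_t^2\le80TL. \tag{D.3}$$

If $j\notin S$, then $|1-\zeta_j|\ge8/p$, so

$$\Big|\frac{1-\zeta_j^p}{p(1-\zeta_j)}\Big|\le\frac{|\zeta_j|^p}4 .$$

Using $|\zeta_j|^{4T}=2^L$, we get

$$\|G(1/\lambda_j)^\top\phi_0\|_{\mathbb E}\le T|\zeta_j|^{3pL+T}4^{-L}\nu\le T2^{-L}\nu .$$

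Also $1-|\lambda_j|\ge1/(8T)$. Deleting the terms $j\notin S$ from (D.2) therefore changes its output by at most $8T^22^{-L}\nu$ in $\|\cdot\|_{\mathbb E}$. Since $\|\sigma^\omega\|_{\mathbb E}\le T\nu$, the denominator on the left changes $\sigma^\omega$ by at most $2T2^{-L}\nu$. Hence $\sigma^\omega$ is within $\varepsilon_0=10T^22^{-L}\nu$ of the complex span of the signals (4) for $S$ at time zero.

*Summation.* Project $\sigma^\omega$ orthogonally onto that span. The real and imaginary parts of the projection are admissible signals, so the definition of $\mu$ gives

$$\|\mathbb E[r_0\sigma^\omega]\|\le\sqrt{\mu\bar s}\,\|\sigma^\omega\|_{\mathbb E}+\varepsilon_0\|r_0\|_{\mathbb E}.$$

Take the $L^2(d\omega/2\pi)$ norm. Parseval's identity and (D.3) yield

$$\Big(\sum_t\psi_t^2\|c_t\|^2\Big)^{1/2}\le\sqrt{80\mu TL}\,\|\sigma_0\|_{\mathbb E}+\varepsilon_0\|r_0\|_{\mathbb E}.$$

Summing squares over the tapers multiplies this bound by at most $\sqrt\ell$. Since $\sqrt\ell\,\|r_0\|_{\mathbb E}\le\|x\|_{\mathbb E}$, (C.1) follows. ∎

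We now prove the theorem. Apply Lemma C.1 to the competitor of Lemma D.1, with Hankel rank $2k$ and $\eta=2^{-L}$, so that $R\le48kL$. Lemma D.2 gives $\sum_{|I|\ge2}g_I=80\mu L\ell^2N$. By (D.1), every iterate $\hat F$ satisfies

$$\Delta:=\mathcal J_\infty(\hat F)-\mathcal J^*_{\infty,k}-\tfrac\epsilon2\mathcal J(0)\le K_\infty\mu,\qquad K_\infty:=61440\,kL^2\ell^3=O(kL^5).$$

A step that adds $q$ states lowers the cost by at least $q\mu\ge q\Delta/K_\infty$. As long as $\Delta>0$, an iterate of order $h$ therefore has $\Delta\le e^{-h/K_\infty}\mathcal J(0)$.

Put $D=\mathcal J^*_{\infty,k}-\mathcal J^*_\infty$. An iterate that violates (7) has $\Delta>\gamma D+\frac\epsilon2\mathcal J(0)$, so its order is below $K_\infty\ln(2/\epsilon)$. Its next step cannot lower the cost below $\mathcal J_\infty^*$. Hence

$$\frac{q\Delta}{K_\infty}\le\Delta+D+\tfrac\epsilon2\mathcal J(0)\le\frac{2\Delta}\gamma ,$$

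which gives $q\le2K_\infty/\gamma$. Every step adds at least one state, so some iterate satisfies (7). The first such iterate has order at most $K_\infty(\ln(2/\epsilon)+2/\gamma)$. ∎

## E Proof of Proposition 5

We use Theorem 5.39 of [21]. It states that an $M\times D$ matrix with independent sub-Gaussian rows, each with identity second moment, has all singular values within $C\sqrt D+u$ of $\sqrt M$ with probability at least $1-2e^{-c'u^2}$. The constants $C$ and $c'$ depend only on the sub-Gaussian norm.

For each of the $nN$ scalar coordinates of $x$, consider the span of that coordinate and all coordinates of $y$. This space of random variables has dimension at most $mN+1$. Apply the cited theorem to an orthonormal basis of each space, and take a union bound. With probability at least $1-\delta$, every variable in these spaces has an empirical second moment within a factor $1\pm\gamma/3$ of its true second moment.

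Every coordinate of $x-Fy$ belongs to one of these spaces. The empirical cost $\hat{\mathcal J}$ thus satisfies

$$(1-\gamma/3)\mathcal J(F)\le\hat{\mathcal J}(F)\le(1+\gamma/3)\mathcal J(F)\qquad\text{for all }F,$$

and the empirical version of $Y$ has condition number at most $2\kappa$. Apply Theorem 3 to the empirical distribution, and use $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. ∎
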